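# Worst-Case Hardness of All-Relevant Feature Selection at Every Level of Isotropic Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nilsson et al. (2007) appeal to measurement noise to argue that finding an optimal feature set for classification is tractable. We determine how far this argument extends to finding all relevant features (ALL-RELEVANT). We construct a fixed family of distributions on $n$ features for which, at every level of added isotropic Gaussian noise, any algorithm based on conditional independence tests needs $2^{\Omega(n)}$ tests in the worst case. The noisy distributions are finite Gaussian mixtures. On a related, succinctly described family with fixed rational noise variance, ALL-RELEVANT is NP-hard although every conditional independence can be decided in randomized polynomial time. We then allow unequal variances. If $d$ features are required to share their noise variance with another feature, the worst-case number of tests needed for correctness at almost all variances is $2^{\Theta(d)}$, up to a factor $n$.

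**Keywords:** learning theory, relevance, measurement noise, conditional independence, lower bounds

## 1. Introduction

Feature selection may aim at a smallest feature set that permits optimal classification (MINIMAL-OPTIMAL), or at every feature that is informative about the target in some context (ALL-RELEVANT). Nilsson et al. (2007) showed that, for strictly positive distributions, the first problem is solved by comparing $n+1$ Bayes risks. They justified strict positivity by the presence of additive noise in physical measurements. For the second problem they obtained polynomial algorithms only under two further assumptions, composition and weak transitivity.

Noise gives much more than positivity, however, and one may hope that it can replace these assumptions. ALL-RELEVANT is difficult because a dependence can vanish exactly when more features are conditioned on, and noise in the conditioning features tends to destroy such exact independences. Even a hard example tuned to one noise level would leave open the possibility that the problem is easy at almost every level.

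In this paper we rule out that possibility for isotropic Gaussian noise. We give one family of distributions that requires exponentially many independence tests at all noise levels simultaneously (Corollary 8). The tests may be chosen adaptively and at random, and may involve arbitrary sets of variables. The same construction gives NP-hardness on a succinctly described family where the individual tests are computationally easy (Theorem 9).

We then identify the source of the difficulty. If each feature has its own generic noise variance, $n$ tests suffice. If the variances are merely equal in pairs, exponentially many are needed. For a general pattern of equalities, the exponent is proportional to the number of features that share a variance (Corollary 12).

## 2. Preliminaries

We consider features $X\in\mathbb R^n$ and a target $Y\in\{-1,+1\}$ that takes both values with positive probability. Features are identified with their indices. As in Nilsson et al. (2007), the analysis concerns the large-sample limit, so independence tests are assumed to be answered correctly.

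### 2.1 Distribution Classes

**Definition 1** *A source is a distribution of $(Z,Y)$ with $Z\in\mathbb R^n$. For noise levels $\sigma\in(0,\infty)^n$, the observed features are*
$$X_i=Z_i+\sigma_i\varepsilon_i,$$
*where the $\varepsilon_i$ are standard Gaussian and independent of each other and of $(Z,Y)$. The noise is isotropic if all $\sigma_i$ are equal.*

All marginal densities of $(X,Y)$ are then positive and real analytic in $x$. We often use that a nonzero analytic function on a connected open set vanishes only on a null set. In particular, a product of such functions is nonzero. The distribution is *strictly positive* in the sense of Nilsson et al. (2007) if also $E[Y\mid X]\ne0$ almost surely. Here this just means that $E[Y\mid X=x]$ is not identically zero.

### 2.2 Relevance and Independence Queries

A feature $X_i$ is *relevant* if $Y\not\perp X_i\mid X_T$ for some set $T$ of other features (John et al., 1994). For a feature set $Q$, let $f_Q$ be the density of $X_Q$, and put
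$$G_Q(x)=E[Y\mid X_Q=x],\qquad M(Q)=\{i\in Q: G_Q\text{ depends on }x_i\}.$$
Thus $M(Q)$ is the Markov boundary of $Y$ within $Q$. ALL-RELEVANT asks for $S^A=\bigcup_Q M(Q)$.

**Definition 2** *A query at $Q$ returns, for all $i\in Q$ and $k\in Q\setminus\{i\}$, the truth values of*

- *(a) $X_i\perp X_k\mid X_{Q\setminus\{i,k\}}$,*
- *(b) $Y\perp X_i\mid X_{Q\setminus\{i\}}$,*
- *(c) $X_i\perp X_k\mid Y,X_{Q\setminus\{i,k\}}$.*

By weak union and intersection (Pearl, 1988), a positive distribution satisfies $A\perp B\mid C$ iff each variable of $A$ is independent of each variable of $B$ given the rest of $A\cup B\cup C$. One query therefore answers any single conditional independence test, and it also computes a Markov boundary. Lower bounds on queries apply to algorithms that use either operation.

## 3. The All-Relevant Problem under Isotropic Noise

Our sources are built from small groups of features that depend on three hidden signs $u,v,l\in\{-1,+1\}$. Observing a whole group couples $v$ to $l$. Observing only part of it can instead couple $v$ to $u$. The choice of conditioning set therefore decides where information flows. The essential requirement is that this behavior be exact at every noise level.

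### 3.1 Switches

Consider eight distributions on $\mathbb R^r$ indexed by $(u,v,l)$. Let $\kappa(x\mid u,v,l)$ be the density after adding $N(0,\sigma^2I)$ noise, and let $\kappa_T$ be its marginal on the coordinates $T$.

**Definition 3** *These distributions form a switch with $r$ features if the following hold for every $\sigma>0$.*

- *(i) $\kappa(x\mid u,v,l)=\alpha_u(x)\big(\beta_v(x)+l\gamma_v(x)\big)$, where $\alpha_u,\beta_v>0$.*
- *(ii) The functions $\gamma_+,\gamma_-$ are linearly independent, and $\beta_+\gamma_--\beta_-\gamma_+\not\equiv0$.*
- *(iii) There is a map $\rho$, changing the signs of some coordinates, such that $\kappa(\rho x\mid u,v,l)=\kappa(x\mid u,v,-l)$.*
- *(iv) For every proper subset $T$, $\kappa_T$ does not depend on $l$. For some proper $T$ and some $x$, the $2\times2$ matrix $\big(\kappa_T(x\mid u,v)\big)_{u,v}$ is nonsingular.*

**Theorem 4** *There is a switch with four features whose distributions are mixtures of two Gaussians.*

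**Proof** Call the coordinates $\xi_1,\xi_2,\eta_1,\eta_2$. If $v=+1$, form the pairs $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$. If $v=-1$, form $(\xi_1,\eta_2)$ and $(\xi_2,\eta_1)$. Draw signs $e_1,e_2$ uniformly subject to $e_1e_2=l$. Given these signs, let the two pairs be independent centered Gaussians, with the pair containing $\xi_i$ having covariance
$$\begin{pmatrix}2+u&e_i\\ e_i&2-u\end{pmatrix}.$$
Put $\tau=2+\sigma^2$. After adding noise, each covariance has determinant $\Delta=\tau^2-2$, whatever the signs. Inverting it and averaging over $e_1,e_2$ gives (i), with
$$\alpha_u=\frac1{4\pi^2\Delta}\exp\Big\{-\frac{(\tau-u)|\xi|^2+(\tau+u)|\eta|^2}{2\Delta}\Big\},$$
$$\beta_v=\cosh p_v\cosh q_v,\qquad \gamma_v=\sinh p_v\sinh q_v .$$
Here $(p_+,q_+)=(\xi_1\eta_1,\xi_2\eta_2)/\Delta$ and $(p_-,q_-)=(\xi_1\eta_2,\xi_2\eta_1)/\Delta$.

For (ii), take $\xi=\eta=(s,1/s)$ and let $s\to\infty$. Then $\beta_-$ and $\gamma_-$ are positive constants, while $\gamma_+\to\infty$ and $\gamma_+/\beta_+\to0$. For (iii), change the sign of $\xi_1$.

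If a coordinate is omitted, at most one of $e_1,e_2$ affects the remaining coordinates, and that sign is uniform for either value of $l$. Finally, for $T=\{\xi_1,\xi_2,\eta_1\}$ and $x=(1,0,0)$,
$$\frac{\kappa_T(x\mid u,+1)}{\kappa_T(x\mid u,-1)}=\exp\Big\{-\frac{\tau-u}{2\Delta}+\frac1{2(\tau+u)}\Big\}=\exp\Big\{-\frac{\tau-u}{2\Delta(\Delta+1)}\Big\}.$$
This ratio depends on $u$, which proves (iv). ■

### 3.2 Relevance in a Network of Switches

Fix any switch with $r$ features, and let $m\ge2$. We use $3m$ copies, named $a_j,b_j,c_j$ for $1\le j\le m$, and write $\Gamma=\{a_1,b_1,\dots,a_m,b_m\}$. Let $H$ consist of the independent uniform signs
$$U_0,\quad (L_g)_{g\in\Gamma},\quad A_1,B_1,U_1,\ \dots,\ A_m,B_m,U_m. \tag{1}$$
Given $H$, the switches are drawn independently with the following inputs.

| Switch | $u$ | $v$ | $l$ |
|---|---|---|---|
| $a_j$ | $U_{j-1}$ | $A_j$ | $L_{a_j}$ |
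| $b_j$ | $U_{j-1}$ | $B_j$ | $L_{b_j}$ |
| $c_j$ | $A_j$ | $U_j$ | $B_j$ |

There is one more feature, $Z_0=U_0$. For $n>3rm+1$, the remaining coordinates of $Z$ are zero. We call $\sigma$ *compatible* if it is constant within each switch. Isotropic noise is always compatible.

Write $L_R=\prod_{g\in R}L_g$ for $R\subseteq\Gamma$. Given $H$, the target is independent of the features and has mean
$$F(H)=w+\sum_{g\in\Gamma}w_gL_g+\sum_{R\in\mathcal R}\theta_RU_mL_R, \tag{2}$$
where $\mathcal R$ is a family of subsets of $\Gamma$, every $\theta_R\neq0$, and $|F|<1$.

Now fix a compatible $\sigma$ and a feature set $Q$. A switch is *complete* if all its features lie in $Q$. Let $\Lambda=\Lambda(Q)$ be the set of complete switches in $\Gamma$. Write $\langle\phi\rangle=E[\phi(H)\mid X_Q=x]$, which is an analytic function of $x$.

For each switch, declare the *parent* of its $v$-input to be its $l$-input if the switch is complete, and its $u$-input otherwise. Every $A_j,B_j,U_j$ with $j\geq1$ receives exactly one parent, which precedes it in (1). We obtain a forest whose roots are $U_0$ and the $L_g$. In particular, these signs lie in different trees.

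By (i) and (iv), the likelihood of $H$ is proportional to a product of factors on this forest. There is one factor on each edge, a factor $\alpha_u$ at the $u$-input of each complete switch, and a factor $e^{U_0x_0/\sigma_0^2}$ if $0\in Q$. Together with (iii), this gives three facts.

- **(F1)** The trees are independent given $X_Q$. Each feature enters the factors of at most two trees, and $x_0$ enters only the tree of $U_0$.
- **(F2)** If $g\notin\Lambda$, then $L_g$ is independent of $X_Q$ and the other hidden signs jointly.
- **(F3)** For $g\in\Lambda$, let $\rho_g$ apply $\rho$ to the features of $g$. This leaves $f_Q$ unchanged. It multiplies $\langle L_R\rangle$ and $\langle U_mL_R\rangle$ by $-1$ if $g\in R$, and by $+1$ otherwise.

By (F2),
$$G_Q=w+\sum_{g\in\Lambda}w_g\langle L_g\rangle+\sum_{R\in\mathcal R,\ R\subseteq\Lambda}\theta_R\langle U_mL_R\rangle. \tag{3}$$
Moreover, $\langle L_g\rangle\not\equiv0$ for $g\in\Lambda$ (Lemma 13, Appendix A).

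Call a subset of $\Gamma$ *free* if it contains no pair $\{a_j,b_j\}$. Call it a *transversal* if it contains exactly one member of each pair.

**Theorem 5** *For a source of the form (2) and every compatible $\sigma$, the feature $X_0$ is relevant iff $\mathcal R$ contains a free set.*

**Proof** Suppose $G_Q$ depends on $x_0$. By (3) and (F1), some $R\in\mathcal R$ is contained in $\Lambda$, and $U_m$ lies in the tree of $U_0$. For each $j$, the path from $U_m$ to $U_0$ reaches $U_{j-1}$ from $A_j$ or $B_j$, so $a_j$ or $b_j$ is incomplete. Hence $\Lambda$ is free, and so is $R$.

Conversely, extend a free member of $\mathcal R$ to a transversal $J$. Let $T$ be the subset that gives a nonsingular matrix in (iv). Form $Q$ from:

- feature $0$ and all features of the switches in $J$;
- the features $T$ of each switch in $\Gamma\setminus J$;
- all features of $c_j$ if $a_j\in J$, and its features $T$ if $b_j\in J$.

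Then $\Lambda=J$, and the tree of $U_0$ is a path ending at $U_m$.

By (ii) and (iv), we can fix the features of the switches on this path so that every edge factor is a nonsingular $2\times2$ matrix. Multiply these matrices along the path, inserting positive diagonal matrices for the factors $\alpha_u$. The product $K$ is nonsingular, and the posterior probability of $U_m=s$ is proportional to $\sum_u e^{ux_0/\sigma_0^2}K_{us}$. Hence $\langle U_m\rangle$ depends on $x_0$.

By (F1), the last sum in (3) equals
$$\langle U_m\rangle\sum_{R\in\mathcal R,\ R\subseteq J}\theta_R\prod_{g\in R}\langle L_g\rangle .$$
The products are nonzero and have different sign patterns under the maps $\rho_g$, so they are linearly independent. Thus $\langle U_m\rangle$ is multiplied by a nonzero analytic function. Nothing else in (3) involves $x_0$, so $0\in M(Q)$. ■

### 3.3 The Lower Bound

Let $\delta=4^{-m-1}$. We compare a *null source* with one alternative for each transversal $J$:
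$$F_0=\delta\sum_{g\in\Gamma}L_g+\delta\sum_{R\text{ not free}}U_mL_R,\qquad F_J=F_0+\delta\,U_mL_J. \tag{4}$$
Since $m\ge2$, the sets $\{g\}$, $R$ and $J$ indexing these terms are distinct nonempty subsets of $\Gamma$. In particular, $|F_0|,|F_J|\le1/4$.

By Theorem 5, $X_0$ is irrelevant under $F_0$ and relevant under each $F_J$. It remains to show that tests on other variables do not reveal the difference.

**Theorem 6** *For every compatible $\sigma$, a query at $Q$ has the same answer under $F_0$ and $F_J$ unless $\Lambda(Q)=J$.*

**Proof** The features have the same distribution under both sources, so statements of type (a) agree. If $J\not\subseteq\Lambda$, then (3) shows that the distributions of $(X_Q,Y)$ agree. We may therefore assume $J\subsetneq\Lambda$.

Under either source, the terms of (3) have distinct sign patterns under the commuting maps $\rho_g$, $g\in\Lambda$. Each term can be recovered as a signed average of $G_Q$ over the group that these maps generate. Consequently:

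(∗) *A linear space of functions that is invariant under all $\rho_g$ contains $G_Q$ iff it contains every term of (3).*

*Statements of type (b).* Apply (∗) to the space of functions that do not depend on $x_i$. It suffices to show that if all null terms belong to this space, then so does $\langle U_mL_J\rangle$.

Choose $g\in\Lambda\setminus J$. The set $J\cup\{g\}$ is not free, so $\langle U_mL_JL_g\rangle$ does not depend on $x_i$. Neither do the nonzero functions $\langle L_g\rangle$ and $\langle L_J\rangle=\prod_{g'\in J}\langle L_{g'}\rangle$.

If $U_m$ is not in the tree of $L_g$, then
$$\langle U_mL_JL_g\rangle=\langle U_mL_J\rangle\langle L_g\rangle,$$
and the claim follows by analyticity. If $U_m$ is in that tree, then
$$\langle U_mL_JL_g\rangle=\langle U_mL_g\rangle\langle L_J\rangle,\qquad \langle U_mL_J\rangle=\langle U_m\rangle\langle L_J\rangle .$$
The first identity shows that $\langle U_mL_g\rangle$ does not depend on $x_i$. By Lemma 13, neither does $\langle U_m\rangle$, and the second identity gives the claim.

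*Statements of type (c).* Write $G=G_Q$ and $\lambda=\partial_i\partial_k\log f_Q$, and use subscripts for partial derivatives. The joint density is $f_Q(1+yG)/2$. The statement holds iff the mixed derivative of its logarithm vanishes, that is, iff
$$\lambda(1+yG)^2+yG_{ik}(1+yG)-G_iG_k\equiv0\qquad\text{for }y=\pm1. \tag{5}$$
We claim that under either source, (5) is equivalent to
$$\lambda\equiv0\quad\text{and}\quad(G_i\equiv0\ \text{ or }\ G_k\equiv0). \tag{6}$$

Clearly (6) implies (5). Conversely, subtracting the two equations in (5) gives $2\lambda G+G_{ik}\equiv0$. Each $\rho_g$ changes coordinate signs and preserves $f_Q$. It therefore preserves the solution space of the linear equation $2\lambda\phi+\phi_{ik}=0$. By (∗), every $\langle L_g\rangle$ with $g\in\Lambda$ is a solution.

Since $|\Lambda|\ge m+1\ge3$, (F1) provides a $g\in\Lambda$ for which $\langle L_g\rangle$ does not depend on $x_i$. Then $\lambda\langle L_g\rangle\equiv0$, so $\lambda\equiv0$. It follows that $G_{ik}\equiv0$, and (5) reduces to $G_iG_k\equiv0$. Analyticity gives (6).

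Condition (6) is determined by statements of types (a) and (b), on which the two sources agree. ■

**Theorem 7** *Fix a switch with $r$ features, $m\ge2$ and $n\ge3rm+1$. For every compatible $\sigma$, the $2^m+1$ sources (4) give strictly positive distributions. Any query algorithm that returns $S^A$ with probability at least $2/3$ on each of them makes at least $2^m/3$ queries in expectation on the null source.*

**Proof** When $Q$ contains all features, $G_Q$ has a nonzero term $\delta\langle L_g\rangle$. Its terms have distinct sign patterns, so $G_Q\not\equiv0$. This gives strict positivity.

Run the algorithm under $F_0$ and $F_J$ with the same random choices. By Theorem 6, the runs coincide until a query with $\Lambda(Q)=J$ is made. The output contains $X_0$ with probability at most $1/3$ in the first run and at least $2/3$ in the second. The null run therefore makes such a query with probability at least $1/3$. Each query has only one value of $\Lambda$, so summing over the $2^m$ transversals proves the bound. ■

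Using the switch of Theorem 4 gives our main example.

**Corollary 8** *For every $n\ge25$ there is a finite family of sources with the following property. At every isotropic noise level, the class-conditional densities are finite Gaussian mixtures, and solving ALL-RELEVANT on the family with success probability $2/3$ requires at least $\frac13\,2^{\lfloor(n-1)/12\rfloor}$ expected queries in the worst case.*

The proof allows the algorithm to know the distribution of $X$ exactly, and even to choose a new isotropic noise level for each query. Access to Bayes risks does not remove the lower bound either. To see this, add the constant $1/2$ to all the functions in (4). The constant has its own sign pattern, so the proofs are unchanged. Every feature subset then has Bayes risk $1/4$ under every source.

### 3.4 Computational Hardness

Query bounds do not cover algorithms that use the data in other ways. We next give the algorithm a full description of the source. For succinct descriptions, hardness alone might only reflect the difficulty of a single independence test. The following theorem excludes that explanation.

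**Theorem 9** *Fix an isotropic noise level with rational variance. There is a family of strictly positive finite Gaussian mixtures, with descriptions of polynomial size, on which every query can be answered in randomized polynomial time, but deciding whether $X_0$ is relevant is NP-hard.*

**Proof** Take a 3-CNF formula. For each pair of complementary literal occurrences, introduce an index $j$, and assign $a_j$ to one occurrence and $b_j$ to the other. Append two unused indices, and let $m$ be the last index. Let $R_o$ be the set of switches assigned to the occurrence $o$. With the switch of Theorem 4, put
$$\Psi(L)=\prod_{\text{clauses }C}\ \frac13\sum_{o\in C}L_{R_o},\qquad F=\tfrac14L_{a_m}+\tfrac14U_m\Psi(L). \tag{7}$$
The formula serves as the description of this source.

The sets $R_o$ are disjoint, so $\Psi$ is multilinear with nonnegative coefficients. Its monomials correspond to unions of sets $R_o$, one chosen from each clause. Such a union is free iff no two of the chosen literals are complementary. By Theorem 5, $X_0$ is relevant iff the formula is satisfiable.

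When all features are observed, $\frac14\langle L_{a_m}\rangle$ is nonzero and is the only term of (3) that is odd under $\rho_{a_m}$. This gives strict positivity. Lemma 14 shows how to answer the queries. ■

On this family, the Markov boundary within any given feature set can be computed in randomized polynomial time. The union of these boundaries cannot, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

### 3.5 Related Work

The closest result is Theorem 13 of Nilsson et al. (2007), which states that the only conditioning set revealing the relevance of a feature can be arbitrary. It concerns tests between $Y$ and that one feature. All features in its construction are relevant, so it does not by itself exclude algorithms that infer relevance from other tests. Theorem 6 supplies distributions with different answers that almost no test can distinguish, and does so at all noise levels.

Other tests can indeed be powerful. For positive, weakly transitive distributions, Peña et al. (2006) showed that $S^A$ consists of the features connected to $Y$ in the undirected independence graph. This takes one query in our model. Sutera et al. (2018) analyze how long random subspace methods take to find relevant features, but their bounds are specific to those methods. Franquesa Monés et al. (2026) prove exponential lower bounds on independence tests for learning a faithful causal graph, a setting in which ALL-RELEVANT is easy.

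Two earlier ideas enter our construction. Geiger and Heckerman (1993) observed that a variable recording two independent coin flips depends on both without making them relevant to each other. Definition 3(i) realizes this effect in a form that survives noise. The pairs $\{a_j,b_j\}$ and the reduction from satisfiability follow the forbidden-pairs idea of Gabow et al. (1976).

## 4. The All-Relevant Problem under Unequal Noise

Different features may be measured by different instruments. We model this by a partition $\Pi$ of the features, and call $\sigma$ *admissible* if it is constant on each class. The admissible vectors are identified with $(0,\infty)^{|\Pi|}$ under Lebesgue measure. A feature is *tied* if its class has at least two members. Let $d$ be the number of tied features.

### 4.1 Variances Tied in Pairs

The Gaussian switch needs four equal variances. If we allow other source distributions, two are enough.

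**Theorem 10** *There is a switch with two features.*

**Proof** The density $h(s)=(1-\cos s)/(\pi s^2)$ has Fourier transform $\hat h(t)=\max(1-|t|,0)$ (Feller, 1971, Section XV.2). Put $\omega_+=5$ and $\omega_-=14$. Let $W,W'$ be independent, with respective densities
$$h(s)\Big(1+\frac u3\cos2s\Big),\qquad h(s)\Big(1+\frac v3\cos2s+\frac l3\sin\omega_vs\Big).$$
The transform of $h(s)\cos2s$ is supported on $1\le|t|\le3$. That of $h(s)\sin\omega_vs$ is supported on $\omega_v-1\le|t|\le\omega_v+1$. Both vanish at zero, so the displayed functions are probability densities. The switch is
$$(Z_1,Z_2)=(W+W',\,W-W').$$

The variables $(X_1+X_2)/2$ and $(X_1-X_2)/2$ are $W$ and $W'$ with independent $N(0,\sigma^2/2)$ noise added. This gives (i). Here $\alpha_u$ is the smoothed density of $W$ times the Jacobian, and $\beta_v,\gamma_v$ are the smoothed versions of $h(s)(1+\frac v3\cos2s)$ and $\frac13h(s)\sin\omega_vs$. Since $\alpha_u,\beta_v$ are even and $\gamma_v$ is odd, (iii) holds with $\rho x=-x$.

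Gaussian smoothing does not change the support of a Fourier transform. As functions of $(x_1-x_2)/2$, the nonzero functions $\gamma_+,\gamma_-$ therefore have transforms with disjoint supports. The transform of $\beta_-\gamma_+$ is supported on $|t|\le9$, while that of the nonzero function $\beta_+\gamma_-$ is supported on $|t|\ge10$. This proves (ii).

Let $\chi$ be the transform of $\frac13h(s)\cos2s$. By the supports listed above, both $Z_1$ and $Z_2$ have characteristic function $\hat h^2+uv\chi^2$. Each noisy coordinate thus has a density $k_0+uv\,k_1$ that does not involve $l$, where $k_0>0$ and $k_1\not\equiv0$. The determinant in (iv) is $4k_0k_1\not\equiv0$. ■

For isotropic noise, this switch improves the exponent in Corollary 8 to $\lfloor(n-1)/6\rfloor$, although the distributions are no longer finite Gaussian mixtures.

### 4.2 A Matching Algorithm

For generic noise levels, only the tied features need to be searched.

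**Theorem 11** *Let $N$ be the set of features that are not tied. For every source and almost every admissible $\sigma$,*
$$S^A=\bigcup_{Q\supseteq N}M(Q).$$
*Hence $2^d$ queries, or $n2^d$ single tests, suffice.*

**Proof** Let $f_Q(x,y)$ be the joint density of $(X_Q,Y)$. For $i\in Q$, we have $i\notin M(Q)$ iff
$$f_Q(x,+1)f_Q(x',-1)=f_Q(x,-1)f_Q(x',+1) \tag{8}$$
for all $x,x'$ that differ only in coordinate $i$. Both sides are analytic in $\sigma$. Indeed, the Gaussian kernel is holomorphic in $\sigma$ near each positive value, with a local bound that is uniform in $Z$. For each pair $(Q,i)$, the identity therefore holds either for all admissible $\sigma$ or only on a null set. Fix $\sigma$ outside these finitely many null sets.

Suppose $i\in Q\setminus M(Q)$, and let $k\in(Q\cap N)\setminus\{i\}$. Then (8) holds at all admissible noise levels. Since $k$ is not tied, we may let $\sigma_k\to\infty$ with the other levels fixed. By dominated convergence,
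$$\sqrt{2\pi}\,\sigma_kf_Q(x,y)\to f_{Q\setminus\{k\}}(x_{Q\setminus\{k\}},y).$$
Thus (8) holds for $Q\setminus\{k\}$, and $i\notin M(Q\setminus\{k\})$. Applying the contrapositive one feature at a time gives $M(Q)\subseteq M(Q\cup N)$ for every $Q$. ■

**Corollary 12** *Let $\Pi$ have $d\ge21$ tied features. Consider query algorithms that, for every source and almost every admissible $\sigma$, return $S^A$ with probability at least $2/3$. Their optimal worst-case expected number of queries lies between*
$$\tfrac13\,2^{\lfloor(d-3)/9\rfloor}\qquad\text{and}\qquad 2^d.$$

**Proof** The upper bound is Theorem 11. A class of size $s\ge2$ contains $\lfloor s/2\rfloor\ge s/3$ disjoint pairs, so there are at least $d/3$ such pairs in all. Put $m=\lfloor(d-3)/9\rfloor$. Place the switch of Theorem 10 on $3m$ of the pairs, and use a remaining feature as $X_0$. Every admissible $\sigma$ is then compatible. There are finitely many sources in (4), so at almost every $\sigma$ the algorithm meets its guarantee on all of them. Theorem 7 applies. ■

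In particular, polynomially many tests suffice for this guarantee iff $d=O(\log n)$.

### 4.3 Related Work

For jointly Gaussian variables, Leonelli (2026) describes which conditional independences survive a change of variances. A statement survives a change in a conditioning variable when it also holds without that variable. Theorem 11 rests on the same elementary principle, applied to arbitrary sources. The main content of Corollary 12 is its lower bound. The use of compactly supported characteristic functions to build counterexamples, as in Theorem 10, is classical (Feller, 1971).

## 5. Conclusion

Isotropic Gaussian noise does not make ALL-RELEVANT tractable. One family of sources needs exponentially many independence tests at every noise level, so the structural assumptions of Nilsson et al. (2007) cannot be replaced by the presence of such noise, even at a randomly chosen level. For independent Gaussian noise with generic variances, the worst-case cost is governed by the number of features that share a variance.

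These are worst-case results about exact independence. The lower bounds use exact equality of variances, and neither they nor the upper bound address sample size. We have not determined the best constant in the exponent. We also leave open whether a lower bound at all noise levels holds for distributions that satisfy composition.

## Appendix A. Lemmas

We use the notation of Section 3.2.

**Lemma 13** *Let $g\in\Lambda$. Then $\langle L_g\rangle\not\equiv0$. If $U_m$ lies in the tree of $L_g$, and neither $\langle L_g\rangle$ nor $\langle U_mL_g\rangle$ depends on $x_i$, then $\langle U_m\rangle$ does not depend on $x_i$.*

**Proof** Let $V$ be the $v$-input of $g$. The tree of $L_g$ consists of $L_g$, $V$ and the descendants of $V$. It does not contain the $u$-input of $g$, which precedes $V$ in (1). Write $x=(z,x')$, where $z$ holds the features of $g$. Apart from $\beta_V(z)+L_g\gamma_V(z)$, the factors of this tree involve neither $z$ nor $L_g$.

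Normalize the product of these other factors to a distribution of $V$ and its descendants. Under this distribution, let $\pi_v(x')>0$ be the probability of $V=v$. With $D=\sum_v\beta_v(z)\pi_v(x')$,
$$\langle L_g\rangle=\frac1D\sum_v\gamma_v(z)\pi_v(x').$$
This is not identically zero, because $\gamma_+,\gamma_-$ are linearly independent.

For the second assertion, let $\mu_v(x')$ be the mean of $U_m1_{\{V=v\}}$ under the same distribution. Then
$$\langle U_mL_g\rangle=\frac1D\sum_v\gamma_v(z)\mu_v(x'),\qquad \langle U_m\rangle=\frac1D\sum_v\beta_v(z)\mu_v(x').$$
If $i$ were a feature of $g$, the hypothesis and (F2) would give $\langle L_g\rangle=E[L_g\mid X_{Q\setminus\{i\}}]=0$, a contradiction. So $x_i$ is part of $x'$.

At a point $z$ where $\beta_+\gamma_-\ne\beta_-\gamma_+$, the value $\langle L_g\rangle$ is an injective function of $\pi_+=1-\pi_-$. Hence $\pi_+$, $\pi_-$ and $D$ do not depend on $x_i$. It follows that $\sum_v\gamma_v(z)\mu_v(x')$ does not depend on $x_i$ for any $z$. By linear independence, neither does $\mu_+$ or $\mu_-$. The formula for $\langle U_m\rangle$ completes the proof. ■

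For the last lemma we use the following published result: whether an arithmetic circuit with integer constants computes the zero polynomial can be decided in randomized polynomial time (Schwartz, 1980; Ibarra and Moran, 1983). It extends to division by nonzero functions by carrying numerators and denominators. It extends to constants in a fixed number field by working in a basis.

**Lemma 14** *For the sources (7) and a fixed isotropic noise level with rational variance, every query can be answered in randomized polynomial time.*

**Proof** Only finitely many covariance matrices occur in the switch of Theorem 4 and its marginals, and all are rational. Hence, for a fixed integer $\nu$, every likelihood factor is a Laurent polynomial of bounded size in the functions
$$e^{x_ix_k/\nu}\ \ (i\le k),\qquad e^{x_0/\nu}. \tag{9}$$
We discard constant factors that do not depend on the hidden signs. The remaining coefficients lie in a fixed number field, generated by square roots of determinants.

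Summing along the trees of the forest gives polynomial-size circuits in (9) for $f_Q$, up to a constant, and for $\langle L_g\rangle$, $\langle U_m\rangle$ and $\langle U_mL_g\rangle$. If the root of $U_m$ is $L_g$, write $\Psi=\Psi_0+L_g\Psi_1$, where $\Psi_0$ and $\Psi_1$ do not involve $L_g$. They are computed by evaluating $\Psi$ at $L_g=0$ and $L_g=1$. Multilinearity and (F1) give
$$\langle U_m\Psi\rangle=\langle U_m\rangle\Psi_0(\langle L\rangle)+\langle U_mL_g\rangle\Psi_1(\langle L\rangle).$$
If the root is $U_0$, then $\langle U_m\Psi\rangle=\langle U_m\rangle\Psi(\langle L\rangle)$. In both cases $G_Q$ has a polynomial-size circuit.

Statements (a), (b) and (c) are equivalent to $\partial_i\partial_k\log f_Q\equiv0$, $\partial_iG_Q\equiv0$ and (5), respectively. By the chain rule, these expressions have polynomial-size circuits in the $x_i$ and the functions (9). These inputs are algebraically independent, because exponentials of distinct polynomials without constant terms are linearly independent over the polynomials. Each statement therefore reduces to circuit identity testing. A query contains $O(n^2)$ statements, and repetition makes the total error probability small. ■
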